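\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,theorem,cite,url}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\J}{\bm{J}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bH}{\bm{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\ttt}{\mathsf{T}}

\newtheorem{Lemma}{Lemma}
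\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}
\theorembodyfont{\rmfamily}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Learning Deep Nonlinear Mixtures:\\ Identifiability from the Data Manifold Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent components mixed by an unknown nonlinear map can usually be recovered only under statistical assumptions, such as independence given side information. Guarantees for arbitrarily dependent components require special maps, e.g., a linear mixture followed by one element-wise distortion. This paper shows that deep neural mixtures are identifiable from the support of the data alone. Let $r\ge3$ components on the probability simplex be mixed by a GELU network of any depth whose weights satisfy an explicit rank condition. Any network of the same depth and latent dimension that reproduces a piece of the data manifold then recovers the components up to an affine map, whatever its widths and whatever its analytic activations. No shallower network reproduces any piece. The same holds for every analytic activation that satisfies no algebraic differential equation. It also holds for tanh, sigmoid, SiLU, Mish, sine and softplus mixtures with almost all weights, when the learner's activations come from a class containing these functions. In each case $r$ channels suffice, which is optimal. For a learner with $P$ parameters, $P+1$ random noiseless samples suffice, and volume minimization removes the affine ambiguity when the components are sufficiently scattered.
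\end{abstract}

\section{Introduction}

Topic models, hyperspectral unmixing and many source separation methods describe each observation as a mixture of a few latent components. Such a description can be interpreted only if it is unique. For linear mixtures, uniqueness follows from statistical independence \cite{comon} or, when the components are dependent, from the geometry of the probability simplex \cite{fu2015}.

Nonlinear mixtures are much harder. Independence no longer suffices \cite{hp99}, and the statistical approaches need further assumptions: post-nonlinear mixing \cite{taleb}, side information \cite{khemakhem}, or a Gaussian mixture latent law with piecewise affine mixing \cite{kivva,wu}.

Yang, Fu, Sidiropoulos and Huang \cite{yang} asked whether dependent components can be identified under a realistic nonlinear model. They gave a positive answer for one linear layer followed by element-wise distortions, under a convexity condition on the solution. Lyu and Fu removed that condition and later the simplex constraint \cite{lyu2021,lyu2022}, still for one layer. Other guarantees for dependent components cover additive or sparse decoders \cite{lachapelle,moran}, and maps whose Jacobian rows are well scattered \cite{dica}. The last of these needs twice as many channels as latent dimensions and leaves an element-wise nonlinear ambiguity. The result closest to ours is that of Ahuja et al.\ \cite{ahuja}. They obtain affine identification for polynomial maps that have at least as many channels as monomials, with a learner of the same degree.

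To our knowledge, no such guarantee covers the model used most often in practice, an ordinary multilayer network. Identifiability theorems for networks do exist \cite{fefferman,vlacic,grillo,kohn}, including one with unknown activations and a single hidden layer \cite{fronzi}, but they assume that the input-output map is given. In a mixture problem the inputs are the unknowns. Only the image of the network is seen, and a competing model may parametrize that image in any nonlinear way.

\paragraph{Contributions.}
We show that, among networks, the true parametrization is the one of least depth.
\begin{enumerate}
\item \textbf{Identification with an unrestricted learner.} We isolate a property of activations, \emph{rigidity}, and prove it for GELU and for all differentially transcendental functions. For rigid mixtures of any depth, an exact fit of the same depth recovers the components and every hidden pre-activation up to affine maps (Theorem~\ref{thm:main}). The learner may have any widths, skip connections and analytic activations.
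\item \textbf{Other standard activations.} For tanh, sigmoid, SiLU, Mish, sine and softplus, we prove affine identification for almost all weights, against learners of any width from a broad class (Theorem~\ref{thm:std}).
\item \textbf{Finite samples and sharpness.} The identification is exact with one more sample than the learner has parameters (Corollary~\ref{cor}). The requirements on the numbers of components, channels, hidden units and layers cannot be weakened (Section~\ref{sec:ex}).
\end{enumerate}
These are statements about exact fits. We do not give error rates or a polynomial-time method for finding a fit.

The proofs use abstract differentials, following Ax \cite{ax} and Rosenlicht \cite{ros76}. The use of differential transcendence to rule out superpositions goes back to Ostrowski \cite{ostrowski}. GELU does satisfy an algebraic differential equation, and its rigidity needs a different argument.

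\paragraph{Notation.}
Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. ``Analytic'' means real analytic, and ``almost all'' refers to Lebesgue measure. The standard Gaussian distribution function is $\Phi$. We write $\Delta_r=\{\s\in\R^r:\s\ge\zero,\ \one^\ttt\s=1\}$ and assume $d:=r-1\ge2$.

\section{Preliminaries}

We will reduce the deep model to the linear model $\Y=\A\bS$, where the columns of $\bS\in\R^{r\times N}$ lie in $\Delta_r$. The following condition makes the linear model identifiable.

\begin{Def}{(Sufficiently scattered, \cite{fu2015})}
A nonnegative $\bS$ is sufficiently scattered if the cone generated by its columns contains $\{\x:\one^\ttt\x\ge\sqrt{r-1}\,\|\x\|_2\}$, and is not contained in the cone generated by the columns of any orthogonal matrix other than a permutation matrix.
\end{Def}

The volume minimization (VolMin) criterion is
\begin{equation}\label{eq:volmin}
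\min_{\B,\widehat{\bS}}\ \det(\B^\ttt\B)\quad\text{s.t.}\quad \Y=\B\widehat{\bS},\quad \widehat{\bS}\ge\zero,\quad \one^\ttt\widehat{\bS}=\one^\ttt,
\end{equation}
where $\B$ has $r$ columns.

\begin{Theorem}{(\cite{fu2015})}\label{thm:volmin}
If $\A$ and $\bS$ have rank $r$ and $\bS$ is sufficiently scattered, then every optimal $\widehat{\bS}$ in \eqref{eq:volmin} equals $\bS$ up to a permutation of its rows.
\end{Theorem}

\section{The deep nonlinear mixture model}

\subsection{The model}

Represent $\s\in\Delta_r$ by its first $d$ coordinates $\bt\in\R^d$. An observation is $\x=F(\bt)\in\R^M$, where
\begin{equation}\label{eq:model}
\z^0=\bt,\qquad \bu^\ell=\A_\ell\z^{\ell-1}+\bb_\ell,\qquad \z^\ell=\bm{\phi}^\ell(\bu^\ell),\qquad F(\bt)=\bu^{L+1}.
\end{equation}
There are $L\ge1$ hidden layers, of widths $n_1,\dots,n_L$, and $n_{L+1}=M$. The map $\bm{\phi}^\ell$ acts element-wise, and each unit has its own analytic activation $\phi^\ell_j:\R\to\R$. The weights, biases, widths and activations are all unknown. The case $L=1$, $\A_2=\bm{I}$, $\bb_2=\zero$ has the form $\x=\bm{\phi}(\A\s)$ studied in \cite{yang}.

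A \emph{learner of depth $L'$} is a map $G:\R^d\to\R^M$ computed from a code $\h\in\R^d$ by $L'$ hidden layers of finitely many units. The pre-activation of a unit is an affine function of $\h$ and the outputs of all earlier layers. Each unit applies its own analytic function $\R\to\R$. The value $G(\h)$ is affine in $\h$ and the outputs of all units.

We say that $G$ \emph{fits} $F$ if $\{\bt:F(\bt)\in G(\R^d)\}$ has positive measure. If $\bt$ has a density, this holds as soon as $G$ can reproduce an observation with positive probability. A \emph{code map} is an analytic map $T$ from an open ball $U\subset\R^d$ to $\R^d$ such that
\begin{equation}\label{eq:fe}
F(\bt)=G(T(\bt)),\qquad\forall\,\bt\in U.
\end{equation}
Every learner that fits $F$ has a code map; see (F4) in the appendix. Our task is to show that $T$ is affine.

\subsection{Functional equations and rigid activations}\label{sec:rigid}

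Differentiating \eqref{eq:fe} in the usual way keeps producing new derivatives of the unknown $T$. We use instead a differential that obeys the sum and product rules, but not the chain rule for transcendental functions.

Let $\cO$ be the ring of complex-valued analytic functions on $U$, and let $\KK$ be its field of fractions. The space $\Omega$ of \emph{K\"ahler differentials} is the $\KK$-vector space generated by symbols $\delta f$, $f\in\KK$, subject only to
\[
\delta(f+g)=\delta f+\delta g,\qquad\delta(fg)=f\,\delta g+g\,\delta f,\qquad\delta c=0\quad(c\in\CC).
\]
For a real $u\in\cO$ and a complex-valued $g$ analytic on an open interval containing $u(U)$, the failure of the chain rule is
\[
\eta(g,u):=\delta\big(g(u)\big)-g'(u)\,\delta u.
\]
Let $W_u$ be the $\KK$-span of $\eta(g,u)$ over all such $g$. Two nonconstant functions are \emph{parallel} if their gradients are linearly dependent everywhere. On a suitable smaller ball, each is then a function of the other.

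\begin{Def}{(Rigidity)}
An analytic $\phi:\R\to\R$ is rigid if, for every ball $U$, every $q\ge0$, and all nonconstant real $u,v_1,\dots,v_q\in\cO$ with no $v_j$ parallel to $u$,
\[
\eta(\phi,u)\notin W_{v_1}+\dots+W_{v_q}.
\]
\end{Def}

Informally, a rigid unit cannot be imitated by units that look in other directions, whatever their activations. The exponential is not rigid, because $e^{v_1+v_2}=e^{v_1}e^{v_2}$.

\begin{Lemma}\label{lem:rigid}
The following functions are rigid:
\begin{enumerate}[label=(\alph*)]
\item every analytic $\phi$ that satisfies no nontrivial polynomial equation $Q(y,\phi,\phi',\dots,\phi^{(n)})=0$;
\item the function $\Phi(y)$ and the GELU activation $y\Phi(y)$.
\end{enumerate}
\end{Lemma}
All proofs are deferred to the appendix.

\subsection{Deep mixture model identification}

We make two assumptions on \eqref{eq:model}.
\begin{enumerate}[label=(A\arabic*)]
\item Every activation $\phi^\ell_j$ is rigid.
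\item The network is \emph{incoherent}: at some point $\bt\in\R^d$,
\begin{enumerate}[label=(\roman*)]
\item any $d$ rows of $\A_1$ are linearly independent;
\item the gradients of any two hidden pre-activations are linearly independent;
\item for every $\ell\in[L]$ and every column $\ba$ of $\A_{\ell+1}$, the matrix $[\,\partial\bu^{\ell+1}/\partial\bt,\ \ba\,]$ has rank $d+1$.
\end{enumerate}
\end{enumerate}

\begin{Theorem}{(Main result)}\label{thm:main}
Assume (A1) and (A2), and let $G$ be any learner of depth $L'$ that fits $F$. Then $L'\ge L$. If $L'=L$, the following hold for every code map $T$.
\begin{enumerate}[label=(\alph*)]
\item $T$ is an invertible affine map, and $F=G\circ T$ on all of $\R^d$.
\item Every hidden pre-activation of $F$ is an affine function of a single pre-activation of $G\circ T$ in the same layer.
\item Suppose $G$ has the widths of $F$ and no skip connections. Then $G\circ T$ has the weight matrices of $F$, after permuting units within layers and moving scale factors and shifts into the activations. If $\A_{\ell+1}$ has full column rank, the activations of layer $\ell$ then agree up to additive constants.
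\end{enumerate}
\end{Theorem}

Condition (A2) consists of finitely many rank computations at one point. Part (ii) excludes duplicated units. Part (iii) says that perturbing a unit moves the next layer off its manifold. For $L=1$ and $\A_2=\bm{I}$, given (i), it reads $\bm{e}_j\notin\mathrm{Range}(\A_1)$ for all $j$, which is the incoherence condition of \cite{yang} applied to $\A_1$. We ask more of the activations than the one-layer results \cite{yang,lyu2021,lyu2022} do. With a learner as free as ours, some such restriction is necessary (Section~\ref{sec:ex}).

Many familiar activations satisfy addition formulas and fall outside Theorem~\ref{thm:main}. Call an analytic function on $\R$ \emph{standard} if it is the softplus $\log(1+e^y)$, or if it is algebraic over $\CC(y,e^{c_1y},\dots,e^{c_ky})$ for some $c_1,\dots,c_k\in\CC$. This class contains tanh, sigmoid, SiLU, Mish, sine and all polynomials. It also contains the trainable sums $\sum_k\alpha_k\tanh(\beta_ky+\gamma_k)$ used in \cite{yang}.

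\begin{Theorem}{(Standard activations)}\label{thm:std}
Fix widths $n_1,\dots,n_L,M\ge r$ and standard activations, none of them algebraic over $\CC(y)$. For almost all weights and biases, every learner $G$ of depth $L'$ with standard activations that fits $F$ has $L'\ge L$, and every code map $T$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $L'=L$, then $T$ is an invertible affine map and $F=G\circ T$ on $\R^d$.
\item For any $L'$, the vector $\bt\in U$ is an affine function of the code $T(\bt)$ and the outputs of the first $L'-L$ hidden layers of $G$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Neither theorem uses the simplex. Both apply to any latent law on $\R^d$ with a density, and any method for linear mixtures can then be run on the codes.

Both also cover independent, centered Gaussian noise of unknown covariance. Suppose $F(\bt)+\bm{n}$ and $G(\h)+\bm{n}'$ have the same law, where $\bt$ and $\h$ are bounded and $\bt$ has a density. The log moment generating function of a bounded vector grows at most linearly, so the two quadratic noise terms agree. Hence $F(\bt)$ and $G(\h)$ have the same law, and $G$ fits $F$.
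\end{Remark}

\subsection{Feasibility of the assumptions}

Condition (A2)(iii) forces all widths to be at least $r$. For typical weights nothing more is needed. Typical weights also give the injectivity that we need below, even for a non-monotone activation such as GELU.

\begin{Prop}\label{prop}
Fix widths $n_1,\dots,n_L,M\ge r$, nonconstant analytic activations, and a point $\bt_0\in\R^d$. For almost all weights and biases, (A2) holds and $F(\bt)\ne F(\bt_0)$ for every $\bt\ne\bt_0$.
\end{Prop}

GELU networks are universal approximators \cite{leshno}. For $M\ge r$, the maps covered by Theorem~\ref{thm:main} are therefore uniformly dense among all continuous mixing maps $\Delta_r\to\R^M$.

\subsection{Learning algorithm}

Suppose we observe $\x_j=F(\bt_j)$, $j\in[N]$. Choose a family of learners $G_\theta$, $\theta\in\R^P$, with $G_\theta(\h)$ analytic in $(\theta,\h)$. The parameter may include the coefficients of trainable activations. The criterion is
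\begin{equation}\label{eq:crit}
\text{find}\quad\theta,\ \bH=[\h_1,\dots,\h_N]\qquad\text{s.t.}\quad\x_j=G_\theta(\h_j),\quad\forall j\in[N].
\end{equation}
It is feasible whenever the family contains $F$. We assume the following about the sample.
\begin{enumerate}[label=(A\arabic*),start=3]
\item The vectors $\bt_1,\dots,\bt_{P+1}$ have a joint density, and each $\bt_j$, $j\in[N]$, is the only preimage of $\x_j$ under $F$.
\end{enumerate}
By Proposition~\ref{prop}, the second part holds almost surely if the weights and biases have a density and are drawn independently of the $\bt_j$. The samples after the first $P+1$ may lie on the boundary of the simplex, as sufficient scattering requires.

\begin{Corollary}\label{cor}
Let $F$ and the learners $G_\theta$ be of the kind covered by Theorem~\ref{thm:main} or by Theorem~\ref{thm:std}, and let each $G_\theta$ have depth at most $L$. Assume (A3). With probability one, every solution of \eqref{eq:crit} has depth $L$ and satisfies $\h_j=T(\bt_j)$, $j\in[N]$, for one invertible affine $T$. If $\bS=[\s_1,\dots,\s_N]$ is sufficiently scattered, then \eqref{eq:volmin} applied to $\Y=[\bH^\ttt,\one]^\ttt$ returns $\bS$ up to a permutation of its rows.
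\end{Corollary}

Thus $L$ need not be known. Algorithm~\ref{alg} stops at $L$ almost surely, provided the family of depth $L$ contains $F$.

\begin{algorithm}
\caption{Deep mixture recovery}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $\x_1,\dots,\x_N$; the number $r$; for each depth, a family with at most $P$ parameters
\STATE For $L'=1,2,\dots$, try to solve \eqref{eq:crit} at depth $L'$, and stop at the first success
\STATE Append a row of ones to $\bH$ to form $\Y$
\STATE Solve \eqref{eq:volmin}
\RETURN $L'$, $G_\theta$, $\widehat{\bS}$
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:ex}

\subsection{An explicit mixture of every depth}

Take $r=M=3$, GELU activations, zero biases, and
\[
\A_1=\begin{bmatrix}1&0\\1&1\\1&2\end{bmatrix},\qquad
\A_2=\dots=\A_{L+1}=\A=\begin{bmatrix}0&-1&2\\-1&0&2\\-1&-1&3\end{bmatrix}.
\]
We have $\det\A=1$, $\A\one=\one$ and $\A[0,1,2]^\ttt=[3,4,5]^\ttt$. At $\bt=\zero$ all pre-activations vanish and GELU has slope $1/2$. The gradient of $u^\ell_j$ there is $2^{1-\ell}[1,\,3\ell+j-4]$, and these vectors are pairwise independent. This gives (A2)(i) and (ii), and also (iii) since $\A$ is invertible. Theorem~\ref{thm:main} therefore applies for every $L$: any piece of this surface in $\R^3$ determines $L$, and determines $\bt$ up to an affine map.

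\subsection{Limits of identifiability}

\begin{enumerate}
\item \emph{Channels and widths.} If $M\le r-1$, the data can serve as their own codes. If $n_\ell\le r-1$, then $\z^\ell$ can serve as the code. In both cases a learner of depth less than $L$ fits $F$.
\item \emph{Components.} If $r=2$, then $F\circ T^{-1}$ is a learner of depth one for every analytic diffeomorphism $T$ of $\R$.
\item \emph{Depth.} For every element-wise analytic diffeomorphism $T$ of $\R^d$, the map $F\circ T^{-1}$ is a learner of depth $L+1$.
\item \emph{Activations.} Suppose the activations are polynomials, and let $T(\bt)=(t_1+t_2^2,t_2,\dots,t_d)$. Every polynomial is a linear combination of powers of affine forms, so $F\circ T^{-1}$ is a learner of depth one. Hence neither theorem extends to all analytic activations.
\item \emph{Weights in Theorem~\ref{thm:std}.} The network $(e^{t_1},e^{t_2},e^{t_1+t_2})$ satisfies (A2), yet it is fitted by the depth-one learner $(h_1,h_2,h_1h_2)$. So ``almost all'' cannot be replaced by (A2) in that theorem.
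\end{enumerate}

\section{Conclusion}

Deep nonlinear mixtures of dependent components can be identified without side information, a prescribed latent law, or sparsity. One more channel than the latent dimension is enough, and the only capacity that must be limited at the population level is the learner's depth. Three questions remain open: whether tanh mixtures are identifiable against learners with arbitrary activations, how the error behaves for approximate fits of bounded width, and when a fit can be found efficiently.

\clearpage
\section*{Appendix}

\section*{Some facts from algebra and geometry}

\begin{enumerate}[label=(F\arabic*)]
\item The forms $\delta f_1,\dots,\delta f_n$ are linearly independent over $\KK$ if and only if $f_1,\dots,f_n$ are algebraically independent over $\CC$ \cite[Thm.~16.14]{eisenbud}. In particular, replacing $U$ by a smaller ball enlarges $\KK$ but preserves linear independence. We call this \emph{shrinking} and use it finitely many times in each proof.

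\item A vector field is a derivation $\xi=\sum_kf_k\,\partial/\partial t_k$ with $f_k\in\KK$. The contraction, the Lie derivative and the exterior derivative $\Omega\to\bigwedge^2\Omega$ are well defined by
\[
\iota_\xi(f\delta g)=f\,\xi g,\qquad\cL_\xi(f\delta g)=(\xi f)\,\delta g+f\,\delta(\xi g),\qquad\delta(f\delta g)=\delta f\wedge\delta g.
\]
Any $\KK$-linear functional $D$ on $\Omega$, including $\iota_\xi$, contracts two-forms by $\alpha\wedge\beta\mapsto D(\alpha)\beta-D(\beta)\alpha$. Checking on $f\delta g$ gives Cartan's formula $\cL_\xi\alpha=\iota_\xi\delta\alpha+\delta\iota_\xi\alpha$.

\item Let $c_1,\dots,c_n\in\CC$ be linearly independent over $\QQ$, let $g\in\KK$, and let $f_1,\dots,f_n\in\KK$ be nonzero. If $\sum_ic_i\,\delta f_i/f_i+\delta g=0$, then every $f_i$ is constant \cite[Prop.~4]{ros76}.

\item We use the o-minimal structure $\R_{\rm an}$ \cite{vdd}. Subsets of a compact box cut out by finitely many analytic equations and inequalities are \emph{definable}. Definable sets are closed under Boolean operations and projections. A definable subset of $\R^m$ has positive measure exactly when it has dimension $m$, and it then contains a ball. The dimension of the fibers of a projection is a definable function. The dimension of a set is at least that of its projection, and exceeds it by at most the largest fiber dimension. A projection has a definable section, which is analytic off a set of lower dimension. Applied to $\{(\bt,\h):F(\bt)=G(\h)\}$ in a large box, this gives a code map whenever $G$ fits $F$.
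\end{enumerate}

Direct calculation gives
\begin{equation}\label{eq:eta}
\iota_\xi\eta(g,u)=0,\qquad\cL_\xi\eta(g,u)=(\xi u)\,\eta(g',u),
\end{equation}
and $\eta(g\circ p,v)=\eta(g,p(v))+g'(p(v))\,\eta(p,v)$. So $W_u$ is \emph{stable}, i.e., preserved by every $\cL_\xi$. Also, $W_u=W_v$ after shrinking if $u$ and $v$ are parallel. On the other hand,
\begin{equation}\label{eq:disjoint}
W_u\cap W_v=0\qquad\text{if $u$ and $v$ are not parallel.}
\end{equation}
Indeed, the values of $(u,v)$ then cover an open rectangle. By fixing one variable at a time, an algebraically independent family of functions of $u$ and one of functions of $v$ are jointly independent. Now apply (F1).

For $w\in\cO$, put $\omega(w):=e^{-w}\delta e^w-\delta w$. This map is additive, hence $\QQ$-linear, and it vanishes on constants. It satisfies $\iota_\xi\omega(w)=0$ and $\cL_\xi\omega(w)=0$.

\section*{Proofs}

The first lemma adapts Abel's elimination method for functional equations \cite{web}.

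\begin{Lemma}\label{lem:finite}
Let $u,v_1,\dots,v_q$ be nonconstant, with no $v_j$ parallel to $u$, and put $\cN=\sum_jW_{v_j}$. After shrinking, any given $\kappa\in W_u\cap\cN$ lies in a finite-dimensional stable subspace of $W_u$.
\end{Lemma}

\textbf{\emph{Proof of Lemma~\ref{lem:finite}:}}
Write $\kappa$ as a combination of $\eta(g_1,u),\dots,\eta(g_m,u)$. The vectors $(f_a)\in\KK^m$ with $\sum_af_a\eta(g_a,u)\in\cN$ form a subspace. By \eqref{eq:eta}, it is preserved by every $\xi$ with $\xi u=0$, acting entry-wise. Such a $\xi$ maps a vector of the reduced row echelon basis to a vector of the subspace with zeros in all pivot positions, hence to zero. After shrinking, the entries of this basis are therefore analytic functions of $u$. So it suffices to treat a form
\[
\alpha=\sum_af_a(u)\,\eta(g_a,u)\in\cN.
\]
We have $\cL_\xi\alpha=(\xi u)\alpha'$, where $\alpha'=\sum_a[f_a'(u)\eta(g_a,u)+f_a(u)\eta(g_a',u)]$ has the same shape. Define $\alpha^{(k)}$ by iteration, and consider equations
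\[
\sum_{k=0}^nc_k\alpha^{(k)}=\sum_{j=1}^q\sum_be_{jb}\,\eta(g_{jb},v_j),\qquad c_k,e_{jb}\in\KK,\quad c_n\ne0.
\]
One exists with $n=0$. Choose $\xi$ with $\xi v_q=0$ and $\xi u\ne0$. Divide the equation by a nonzero $e_{qb}$ and apply $\cL_\xi$. The result is an equation of the same kind, with leading coefficient $c_n(\xi u)/e_{qb}\ne0$ and with fewer terms of index $j=q$. Repeat until there are none, then do the same for $j=q-1,\dots,1$. We end with $\sum_{k\le n}c_k\alpha^{(k)}=0$ and $c_n\ne0$. The span of $\alpha,\dots,\alpha^{(n-1)}$ is then stable and contains $\alpha$. $\blacksquare$

\medskip
\textbf{\emph{Proof of Lemma~\ref{lem:rigid}:}}
(a) If $\phi$ is not rigid, Lemma~\ref{lem:finite} and \eqref{eq:eta} show that the forms $\eta(\phi^{(k)},u)$, $k\ge0$, are linearly dependent for some nonconstant $u$. By (F1), the functions $u,\phi(u),\phi'(u),\dots$ are algebraically dependent. This is an algebraic differential equation for $\phi$.

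(b) Put $\varepsilon=\eta(\Phi,u)$. Since $\eta(y\Phi(y),u)=u\varepsilon$, it suffices to treat $\Phi$. Let
\[
E=\Phi'(u),\qquad\omega_0=\omega(-u^2/2)=\delta E/E+u\,\delta u,\qquad\zeta=\varepsilon-\Phi(u)\,\omega_0.
\]
Then $E\omega_0=\eta(\Phi',u)\in W_u$. The function $\Phi'$ is transcendental and $\Phi$ is not elementary \cite{ros72}. Hence $u,E,\Phi(u)$ are algebraically independent, and $\varepsilon,\omega_0$ are linearly independent. By \eqref{eq:eta}, $\cL_\xi\varepsilon=(\xi u)E\omega_0$. Also $\delta\varepsilon=-\delta E\wedge\delta u=-E\,\omega_0\wedge\delta u$. It follows that
\begin{equation}\label{eq:mc}
\cL_\xi\omega_0=\cL_\xi\zeta=0,\qquad\delta\omega_0=0,\qquad\delta\zeta=\omega_0\wedge\varepsilon.
\end{equation}

Suppose that $\varepsilon=\kappa_1+\dots+\kappa_q$ with $\kappa_j\in W_{v_j}$ and no $v_j$ parallel to $u$. Take $q$ as small as possible, allowing smaller balls. Then $q\ge1$, and no two of the $v_j$ are parallel. We will remove one term.

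\emph{Step 1: a relation killed by all Lie derivatives.}
We have $\kappa_j\in W_u+\sum_{i\ne j}W_{v_i}$. By Lemma~\ref{lem:finite}, $\kappa_j$ lies in a finite-dimensional stable space $\mathcal{E}_j\subset W_{v_j}$. Let $\mathcal{E}_0=\KK\zeta+\KK\omega_0$ and
\[
\mathcal{R}=\{(\beta_0,\dots,\beta_q)\in\mathcal{E}_0\times\dots\times\mathcal{E}_q:\ \beta_0=\beta_1+\dots+\beta_q\}.
\]
The operators $\cL_{\partial/\partial t_k}$ preserve $\mathcal{R}$, commute, and obey the product rule. In a basis of $\mathcal{R}$ they define an integrable linear system of first-order equations. Shrink $U$ to avoid the poles of its coefficients. By the Frobenius theorem, $\mathcal{R}$ then has a basis killed by these operators. By Cartan's formula and \eqref{eq:eta}, $\cL_\xi$ acts on $\mathcal{R}$ as $\iota_\xi\delta$, which is $\KK$-linear in $\xi$. So this basis is killed by every $\cL_\xi$.

Since $(\varepsilon,\kappa_1,\dots,\kappa_q)\in\mathcal{R}$, some basis element has $\beta_0=c\zeta+c'\omega_0$ with $c\ne0$. By \eqref{eq:mc}, $c$ and $c'$ are constants, and
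\begin{equation}\label{eq:two}
c\,\omega_0\wedge\varepsilon=\delta\beta_1+\dots+\delta\beta_q.
\end{equation}

\emph{Step 2: $\delta\beta_j\in\bigwedge^2W_{v_j}$.}
Write $\beta_j=\sum_af_a\eta(g_a,v_j)$ with linearly independent forms. If $\xi v_j=0$, then $\cL_\xi\beta_j=0$ gives $\xi f_a=0$. After shrinking, each $f_a$ is thus an analytic function of $v_j$. The differential of any such function lies in $W_{v_j}+\KK\,\delta v_j$. Therefore
\[
\delta\beta_j=\gamma+\delta v_j\wedge\beta,\qquad\gamma\in\textstyle\bigwedge^2W_{v_j},\quad\beta\in W_{v_j}.
\]
For every $\xi$, Cartan's formula gives $0=\cL_\xi\beta_j=(\xi v_j)\beta$. Hence $\beta=0$.

\emph{Step 3: removing $v_q$.}
By \eqref{eq:disjoint}, some $\KK$-linear functional $D$ on $\Omega$ vanishes on $W_{v_q}$ and on $\varepsilon$, and has $D(\omega_0)=1$. Contract \eqref{eq:two} with $D$. The left side becomes $c\varepsilon$. By Step 2, the $j$th term on the right becomes an element of $W_{v_j}$, and the last term becomes zero. This contradicts the minimality of $q$. $\blacksquare$

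Step 3 is a dual form of the commutator argument used for subdirect products of groups \cite{bhms}.

\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:main}:}}
Let $T$ be a code map, and view the learner's units as functions of $\bt$ through $\h=T(\bt)$. Units with constant pre-activation have constant output and can be ignored. By (A2)(iii) the Jacobian of $F$ has rank $d$, so the Jacobian of $T$ is invertible over $\KK$. Shrink $U$ so that parallel pre-activations are analytic functions of one another.

Let $\langle\delta\bt\rangle$ and $\langle\delta\h\rangle$ be the $\KK$-spans of the differentials of the coordinates of $\bt$ and $\h$. Neither contains a nonzero form killed by every $\iota_\xi$. By \eqref{eq:eta}, this gives the following rule.
\begin{itemize}
\item[(R)] Let $\cN$ be a sum of spaces $W_v$. A form that is killed by every $\iota_\xi$ and lies in $\cN+\langle\delta\bt\rangle$ or in $\cN+\langle\delta\h\rangle$ lies in $\cN$.
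\end{itemize}

Put $\eta^\ell_j=\eta(\phi^\ell_j,u^\ell_j)$. Let $\cW_\ell=\sum_jW_{u^\ell_j}$ for $\ell\in[L]$, and let $\cW_{L+1}=0$. Let $\widehat{\cW}_k$ be the sum of $W_v$ over the learner's pre-activations in layers $1,\dots,k$, with $\widehat{\cW}_0=0$. Since $\delta z^\ell_j=\eta^\ell_j+(\phi^\ell_j)'(u^\ell_j)\,\delta u^\ell_j$, induction on the layers gives
\begin{equation}\label{eq:true}
\delta u^{\ell+1}_i\in\sum_j\A_{\ell+1}(i,j)\,\eta^\ell_j+\sum_{m<\ell}\cW_m+\langle\delta\bt\rangle.
\end{equation}
In the same way, if $v$ is a learner pre-activation in layer $k+1$, or an output coordinate with $k=L'$, then
\begin{equation}\label{eq:learn}
\delta v\in\widehat{\cW}_k+\langle\delta\h\rangle.
\end{equation}

\emph{Step 1: matching the layers.}
We show by descending induction on $\ell\in[L]$ that $k:=L'-L+\ell\ge1$, and that each $u^\ell_j$ is parallel to a learner pre-activation in a layer at most $k$. First,
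\begin{equation}\label{eq:ind}
\delta u^{\ell+1}_i\in\widehat{\cW}_k+\cW_{\ell+1}+\langle\delta\h\rangle\qquad\text{for all }i.
\end{equation}
For $\ell=L$ this is \eqref{eq:learn}. For $\ell<L$, the induction hypothesis gives $k\ge0$ and $u^{\ell+1}_i=p(v)$ with $v$ in a layer at most $k+1$. Then $\delta u^{\ell+1}_i=\eta(p,v)+p'(v)\,\delta v$ and $W_v\subset\cW_{\ell+1}$, so \eqref{eq:ind} again follows from \eqref{eq:learn}.

Fix $j$. By (A2)(iii), some $\w\in\KK^{n_{\ell+1}}$ satisfies $\w^\ttt\partial\bu^{\ell+1}/\partial\bt=\zero$ and $\w^\ttt\A_{\ell+1}\bm{e}_j=1$. The form $\alpha=\sum_iw_i\,\delta u^{\ell+1}_i$ is killed by every $\iota_\xi$. Applying (R) with \eqref{eq:true} and with \eqref{eq:ind} gives
\[
\alpha\in\eta^\ell_j+\sum_{j'\ne j}W_{u^\ell_{j'}}+\sum_{m<\ell}\cW_m,\qquad\alpha\in\widehat{\cW}_k+\cW_{\ell+1}.
\]
So $\eta^\ell_j$ lies in the sum of $\widehat{\cW}_k$ and the spaces of the other true units. By (A2)(ii), none of those units is parallel to $u^\ell_j$. By rigidity, some learner pre-activation in layers $1,\dots,k$ must be. In particular $k\ge1$. This completes the induction, and the case $\ell=1$ gives $L'\ge L$.

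\emph{Step 2: part (a).}
Let $L'=L$. For $j\in[d+1]$, Step 1 gives a first-layer learner pre-activation $v_j=p_j(u^1_j)$ with $p_j$ nonconstant. These are $d+1$ affine functions of $\h\in\R^d$, so $\sum_jc_jv_j$ is constant for some nonzero $\bm{c}$. Taking the gradient in $\bt$ gives
\[
\sum_{j=1}^{d+1}c_j\,p_j'(u^1_j)\,\ba_j=\zero,
\]
where $\ba_j^\ttt$ is row $j$ of $\A_1$. By (A2)(i), the linear relations among these rows are the multiples of one vector $\bm{\gamma}$ with no zero entry. Hence $c_jp_j'(u^1_j)/\gamma_j$ does not depend on $j$. It is a function of $u^1_1$ and also of $u^1_2$, so it is constant. The constant is nonzero because $\bm{c}\ne\zero$. Thus every $p_j$ is affine with nonzero slope.

It follows that $u^1_1,\dots,u^1_d$, and therefore $\bt$, are affine in $\h$. So $T$ is an invertible affine map, and \eqref{eq:fe} extends to $\R^d$ by analyticity. From now on $\langle\delta\h\rangle=\langle\delta\bt\rangle$.

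\emph{Step 3: part (b).}
No learner pre-activation in layer $k$ is parallel to a true $u^\ell_i$ with $\ell>k$. Otherwise, take an example with $k$ minimal. Then $\delta u^\ell_i\in W_{u^\ell_i}+\widehat{\cW}_{k-1}+\langle\delta\bt\rangle$. Choose $j$ with $\A_\ell(i,j)\ne0$. By \eqref{eq:true}, (R) and rigidity, $u^{\ell-1}_j$ is parallel to a learner pre-activation in a layer at most $k-1$. This is impossible if $k=1$ and contradicts minimality otherwise.

So the unit matched to $u^\ell_i$ in Step 1 lies in layer $\ell$. Write its pre-activation as $v=p(u^\ell_i)$. If $\ell=1$, both $v$ and $u^1_i$ are affine in $\bt$, so $p$ is affine. If $\ell\ge2$, choose $j$ with $\A_\ell(i,j)\ne0$. Let $\cN^{\ell-1}_j$ be the sum of $W_y$ over all hidden pre-activations $y$, in either network, that are not parallel to $u^{\ell-1}_j$. This space is stable. It contains $\widehat{\cW}_{\ell-2}$ and $W_{u^\ell_i}$, and by rigidity it does not contain $\eta^{\ell-1}_j$. Expanding $p'(u^\ell_i)\,\delta u^\ell_i-\delta v\in W_{u^\ell_i}$ in both networks and using (R) gives
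\[
p'(u^\ell_i)\,\A_\ell(i,j)\,\eta^{\ell-1}_j-\sum_m\widehat a_m\,\eta(\psi_m,v_m)\in\cN^{\ell-1}_j.
\]
The sum runs over the learner units of layer $\ell-1$ whose pre-activations $v_m$ are parallel to $u^{\ell-1}_j$. Their activations are $\psi_m$, and the constants $\widehat a_m$ are their weights into $v$. Apply $\cL_\xi$ with $\xi u^{\ell-1}_j=0$ and $\xi u^\ell_i\ne0$. By \eqref{eq:eta} we get $p''(u^\ell_i)\,\eta^{\ell-1}_j\in\cN^{\ell-1}_j$, so $p''=0$.

\emph{Step 4: part (c).}
By (A2)(ii) the matching is injective, so with equal widths it is a bijection in each layer. Relabel the units and absorb the maps $p$ into the learner's activations $\psi^\ell_j$. The two networks now have the same pre-activations, and hence the same first-layer weights. Let $\widehat{\A}_{\ell+1}$ denote the learner's later weights. Expanding $\delta u^{\ell+1}_i$ in both networks and using (R) gives
\[
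\A_{\ell+1}(i,j)\,\eta^\ell_j-\widehat{\A}_{\ell+1}(i,j)\,\eta(\psi^\ell_j,u^\ell_j)\in\cN^\ell_j\qquad\text{for all }i,j.
\]
Here $\eta^\ell_j\notin\cN^\ell_j$, and column $j$ of $\A_{\ell+1}$ is nonzero. So column $j$ of $\widehat{\A}_{\ell+1}$ is a nonzero multiple of it. Rescale $\psi^\ell_j$ to make the two columns equal. Then $\A_{\ell+1}\big(\bm{\phi}^\ell(\bu^\ell)-\bm{\psi}^\ell(\bu^\ell)\big)$ is constant, which gives the last claim. $\blacksquare$

\medskip
The remaining results need three more lemmas. The first is the central step of Ax's theorem \cite{ax}, and we include its short derivation.

\begin{Lemma}\label{lem:ax}
If $w_1,\dots,w_n\in\cO$ are linearly independent over $\QQ$ modulo constants, then $\omega(w_1),\dots,\omega(w_n)$ are linearly independent over $\KK$.
\end{Lemma}

\textbf{\emph{Proof of Lemma~\ref{lem:ax}:}}
Take a shortest relation $\sum_ic_i\omega(w_i)=0$, with one coefficient equal to $1$. Applying $\cL_\xi$ gives a shorter relation, so every $c_i$ is constant. Write $c_i=\sum_b\gamma_bn_{bi}$ with integers $n_{bi}$ and $\QQ$-independent $\gamma_b$. Put $\widetilde w_b=\sum_in_{bi}w_i$. Then $\sum_b\gamma_b\,\omega(\widetilde w_b)=0$, and (F3) shows that each $e^{\widetilde w_b}$ is constant. Hence all $n_{bi}$ vanish, a contradiction. $\blacksquare$

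In the next lemma and in the proof of Theorem~\ref{thm:std}, a single index $j$ runs over the true units of layers $1,\dots,\ell$. The vector $\partial\bu^{\ell+1}/\partial z_j$ is the usual backpropagated derivative.

\begin{Lemma}\label{lem:gen}
Fix nonconstant analytic activations, widths at least $d+1$, and $\ell\in[L]$. Let the $\rho_j$ be quotients of complex-valued analytic functions on $\R$, not all zero. For almost all weights and biases, (A2)(i) and (ii) hold at $\bt=\zero$, and at this point
\begin{equation}\label{eq:gen}
\operatorname{rank}\Big[\,\frac{\partial\bu^{\ell+1}}{\partial\bt},\ \sum_j\rho_j(u_j)\,\frac{\partial\bu^{\ell+1}}{\partial z_j}\,\Big]=d+1.
\end{equation}
\end{Lemma}

\textbf{\emph{Proof of Lemma~\ref{lem:gen}:}}
The first $d$ columns are real, so by taking real or imaginary parts we may assume the $\rho_j$ are real. Replace the biases by the values of the pre-activations at $\zero$. This change of variables is triangular and preserves measure. For almost all of these values, every activation has nonzero slope, and the $\rho_j$ are finite and not all zero. Fix such values.

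Let $\bm{\Gamma}_m$ be the diagonal matrix of slopes in layer $m$. Let $\bm{\rho}^m$ hold the values of the $\rho_j$ in that layer, with $\bm{\rho}^m=\zero$ for $m>\ell$. The matrix in \eqref{eq:gen} is $\J_{\ell+1}$, where
\[
\J_1=[\A_1,\zero],\qquad\B_m=\bm{\Gamma}_m\J_m+[\zero,\bm{\rho}^m],\qquad\J_{m+1}=\A_{m+1}\B_m.
\]
Draw $\A_1,\A_2,\dots$ in turn with independent Gaussian entries. If a fixed matrix has independent columns, its product with a Gaussian matrix on the left has a density. By induction, the first $d$ columns of $\J_m$ have a density given the earlier layers. Their rows are the gradients of the pre-activations, so (i) and (ii) hold almost surely.

At the first $m$ with $\bm{\rho}^m\ne\zero$, the last column of $\B_m$ is $\bm{\rho}^m$. Since $n_m>d$, the matrix $\B_m$ has rank $d+1$ almost surely. Each later $\J_m$ and $\B_m$ then has a conditional density, and so has rank $d+1$ almost surely. $\blacksquare$

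The last lemma is the dimension count behind \cite{sontag,amir}.

\begin{Lemma}\label{lem:wit}
Let $Z_0,\dots,Z_P\subset\R^P\times\R^m$ be countable unions of definable sets. For almost all $(y_0,\dots,y_P)\in(\R^m)^{P+1}$ the following holds. Whenever $(\theta,y_i)\in Z_i$ for all $i$, some fiber $\{y:(\theta,y)\in Z_i\}$ has positive measure.
\end{Lemma}

\textbf{\emph{Proof of Lemma~\ref{lem:wit}:}}
It suffices to treat definable $Z_i$. Consider the tuples $(\theta,y_0,\dots,y_P)$ such that $(\theta,y_i)\in Z_i$ for all $i$ and all fibers over $\theta$ have dimension less than $m$. By (F4) they form a definable set of dimension at most $P+(P+1)(m-1)<(P+1)m$. Its projection to $(y_0,\dots,y_P)$ has measure zero. $\blacksquare$

\medskip
\textbf{\emph{Proof of Theorem~\ref{thm:std}:}}

\emph{Step 1: the form $\eta$ of a standard activation.}
For a standard $\phi$ and every nonconstant $u$,
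\begin{equation}\label{eq:std}
\eta(\phi,u)=\sum_{a=1}^m\rho_a(u)\,\omega\big(g_a(u)\big),
\end{equation}
where the $\rho_a$ are $\QQ$-independent quotients of analytic functions, and $\rho_a,g_a$ depend only on $\phi$.

For softplus, apply $\delta$ to $e^{\phi(u)}=1+e^u$. This gives $\eta(\phi,u)=\phi'(u)\,\omega(u)-\omega(\phi(u))$, so $g_1(y)=y$ and $g_2=\phi$.

For any other standard $\phi$, apply $\delta$ to its minimal polynomial. This expresses $\eta(\phi,u)$ through the forms $\omega(c_au)$ and $\delta u$, and contraction shows that $\delta u$ has coefficient zero. Expand the coefficients in a $\QQ$-basis of their span, and use the $\QQ$-linearity of $\omega$. After discarding zero terms we get \eqref{eq:std} with $g_a(y)=c_ay$, for new constants $c_a\ne0$. By (F1), $m\ge1$ unless $\phi$ is algebraic over $\CC(y)$.

Write $\rho_{ja},g_{ja}$ for these functions at the true unit $j$. In every case $g_{j1}(y)=c_jy$ with $c_j\ne0$. Let $\FF\subset\CC$ be the countable field generated by the $c_j$.

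\emph{Step 2: the weights.}
For almost all weights and biases, the following hold.
\begin{itemize}
\item[(G1)] For every $\ell\in[L]$ and every nonzero rational array $(q_{ja})$, equation \eqref{eq:gen} holds over $\KK$ with $\rho_j=\sum_aq_{ja}\rho_{ja}$.
\item[(G2)] The complex column span of $\A_1$ contains no nonzero vector of $\FF^{n_1}$. For $m\ge2$, $\A_m$ maps no nonzero rational vector into $\FF^{n_m}$.
\end{itemize}
These are countably many conditions. Each one in (G1) holds almost everywhere by Lemma~\ref{lem:gen} and analyticity. Each one in (G2) excludes a proper algebraic subset, since $n_1>d$. None depends on the learner.

\emph{Step 3: a family of derivations.}
Let $\h=T(\bt)$ be a code map. As before, its Jacobian is invertible over $\KK$, so $\langle\delta\h\rangle$ meets the span of $\omega(\cO)$ only in zero. Let $\pi:\cO\to\QQ$ be any $\QQ$-linear map that vanishes on constants. By Lemma~\ref{lem:ax}, some $\KK$-linear functional on $\Omega$ vanishes on $\langle\delta\h\rangle$ and sends $\omega(w)$ to $-\pi(w)$ for every $w\in\cO$. Composing it with $\delta$ gives a $\CC$-linear derivation $D_\pi$ of $\KK$. By \eqref{eq:std}, for every standard $\phi$ and nonconstant $u$,
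\begin{equation}\label{eq:D}
D_\pi\h=\zero,\qquad D_\pi\phi(u)=\phi'(u)\,D_\pi u-\sum_a\rho_a(u)\,\pi\big(g_a(u)\big).
\end{equation}

Let $V_k$ be the $\CC$-span of $1$, the coordinates of $\h$, and the learner's unit outputs in layers $1,\dots,k$. Put $V_{-1}=\CC$. We claim:
\begin{equation}\label{eq:desc}
\text{if the entries of $\bu^{\ell+1}$ lie in $V_k$, then $k\ge1$ and the entries of $\bu^\ell$ lie in $V_{k-1}$,}
\end{equation}
for $\ell\in[L]$ and $k\ge0$. Let $V^+$ be the sum of $V_{k-1}$ and the $\QQ$-span of the outputs of the learner's softplus units in layer $k$.

\emph{Step 4: every $g_{ja}(u_j)$ lies in $V^+$.}
Let $\pi$ vanish on $V^+$. For a learner unit in a layer at most $k$, with pre-activation $v$, every $g_a(v)$ lies in $V^+$. By \eqref{eq:D} and induction on the layers, $D_\pi$ vanishes on $V_k$. Applying \eqref{eq:D} to the true network instead, we get
\[
\zero=D_\pi\bu^{\ell+1}=\frac{\partial\bu^{\ell+1}}{\partial\bt}\,D_\pi\bt-\sum_{j,a}\pi\big(g_{ja}(u_j)\big)\,\rho_{ja}(u_j)\,\frac{\partial\bu^{\ell+1}}{\partial z_j}.
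\]
By (G1), all the rational numbers $\pi(g_{ja}(u_j))$ vanish. Since $\pi$ was arbitrary, $g_{ja}(u_j)\in V^+$. If $k=0$, this makes $\bu^1$ constant, which contradicts (G1). So $k\ge1$.

\emph{Step 5: every $u_j$ lies in $V_{k-1}$.}
Now assume only that $\pi$ vanishes on $V_{k-1}$. The same induction shows that $D_\pi$ vanishes on $V_{k-1}$. For the output $y$ of a softplus unit in layer $k$ of the learner, \eqref{eq:D} gives $D_\pi y=\pi(y)$. So $D_\pi=\pi$ on $V^+$. By Step 4,
\[
D_\pi\,g_{ja}(u_j)=\pi\big(g_{ja}(u_j)\big)\in\QQ,\qquad\text{and in particular}\quad D_\pi u_j\in\FF.
\]

We show that $D_\pi\bu^m=\zero$ for $m\in[\ell]$. The constant vector $D_\pi\bu^1=\A_1D_\pi\bt$ lies in the column span of $\A_1$ over $\KK$, hence over $\CC$. It is zero by (G2). Suppose $D_\pi\bu^m=\zero$ with $m<\ell$. At a softplus unit of layer $m$, $D_\pi z_j=\pi(z_j)\in\QQ$. At any other unit of that layer, each $g_{ja}$ is linear, so $\pi(g_{ja}(u_j))=0$ and \eqref{eq:D} gives $D_\pi z_j=0$. Thus $D_\pi\z^m$ is a rational vector, and $\A_{m+1}D_\pi\z^m=D_\pi\bu^{m+1}$ has entries in $\FF$. By (G2), both vectors are zero.

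Therefore $\pi(c_ju_j)=0$ for every such $\pi$, so $u_j\in V_{k-1}$. This proves \eqref{eq:desc}.

\emph{Step 6: conclusion.}
The entries of $\bu^{L+1}=G(\h)$ lie in $V_{L'}$. Applying \eqref{eq:desc} $L$ times gives $L'\ge L$ and puts the entries of $\bu^1$ in $V_{L'-L}$. Since $\A_1$ has rank $d$, the entries of $\bt$ lie there too. Taking real parts proves (b). If $L'=L$, then $\bt$ is affine in $\h$, and (a) follows by analyticity. $\blacksquare$

\medskip
\textbf{\emph{Proof of Proposition~\ref{prop}:}}
For (A2), apply Lemma~\ref{lem:gen} to each $\ell$ and each unit of layer $\ell$, with $\rho_j=1$ at that unit and $\rho_j=0$ elsewhere.

For the second claim, suppose that $\z^{\ell-1}(\bt)\ne\z^{\ell-1}(\bt_0)$ for all $\bt\ne\bt_0$. This is true for $\ell=1$. For each of $d+1$ units $i$ in layer $\ell$, let
\[
Z_i=\big\{(\bt,(\ba,b)):\ \bt\ne\bt_0,\ \ \phi^\ell_i(\ba^\ttt\z^{\ell-1}(\bt)+b)=\phi^\ell_i(\ba^\ttt\z^{\ell-1}(\bt_0)+b)\big\}.
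\]
For fixed $\bt\ne\bt_0$, the pair of arguments of $\phi^\ell_i$ ranges over $\R^2$ as $(\ba,b)$ varies. Since $\phi^\ell_i$ is nonconstant and analytic, every fiber has measure zero. Lemma~\ref{lem:wit} with $P=d$ shows that, for almost all parameters of layer $\ell$, we have $\z^\ell(\bt)\ne\z^\ell(\bt_0)$ for all $\bt\ne\bt_0$. Treat the output layer in the same way, with the identity as activation, and apply Fubini's theorem. $\blacksquare$

\medskip
\textbf{\emph{Proof of Corollary~\ref{cor}:}}
Apply Lemma~\ref{lem:wit} with every $Z_i$ equal to $\{(\theta,\bt):F(\bt)\in G_\theta(\R^d)\}$. By (A3), with probability one every $G_\theta$ that solves \eqref{eq:crit} fits $F$. By Theorem~\ref{thm:main} or Theorem~\ref{thm:std}, it has depth $L$, and $F=G_\theta\circ T$ on $\R^d$ for an invertible affine $T$. Then $F(T^{-1}(\h_j))=F(\bt_j)$, so $\h_j=T(\bt_j)$ by (A3). Consequently $[\bH^\ttt,\one]^\ttt=\bm{W}\bS$ for a nonsingular $\bm{W}\in\R^{r\times r}$. A sufficiently scattered $\bS$ has rank $r$, so Theorem~\ref{thm:volmin} applies. $\blacksquare$

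\end{document}
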